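# A Sharp Fourth-Root Law for the Inevitability of the Rashomon Effect Among Well-Separated Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—The *Rashomon set* of a learning task collects the models whose expected loss is at most $\epsilon$. Monteiro Paes, Cruz, Calmon, and Diaz showed that, under the 0-1 loss, $n$ test samples cannot order two of its members when $\epsilon\le1/2$ is within $O(\sqrt{\epsilon_0/n})$ of the best loss $\epsilon_0$. We determine how far this converse extends when the best model must be told apart from the whole set. Take any loss bounded by 1, any model class, and any data distribution. Suppose that the Rashomon set contains $M$ models whose pairwise loss differences have variance at least $\rho$, and that $\epsilon-\epsilon_0$ is at most a small constant times $\rho$. We prove that every test for certifying the best model errs with probability at least $\frac14\exp\big(-Cn^2(\epsilon-\epsilon_0)^4/(\rho^2\log M)\big)$. The Rashomon effect therefore persists up to $\epsilon-\epsilon_0$ of order $\sqrt{\rho/n}\,(\log M)^{1/4}$. If $\rho$ is a fixed fraction of $\epsilon$ and $M$ is large, then in this range every confidence set for the best model retains $M^{\Omega(1)}$ well-separated models with constant probability. We construct classification problems showing that the fourth root cannot be improved. In them, the best model can be certified while it lies outside the empirical Rashomon set.**

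## I. Introduction

Many prediction tasks admit several models that fit about equally well and yet behave differently. Breiman called this the *Rashomon effect* [1]. It is usually studied through the *Rashomon set*, which consists of the models with loss at most a *Rashomon parameter* $\epsilon$ [2]. When members of this set disagree on individuals [3], it matters whether test data can justify choosing one of them.

Monteiro Paes *et al.* [4] answered this question for pairs of classifiers. Let $\epsilon_0$ bound all losses from below, and suppose that $\epsilon\le\min\{2\epsilon_0,1/2\}$. Their bounds place the limit of pairwise comparison with $n$ samples at $\epsilon-\epsilon_0\asymp\sqrt{\epsilon_0/n}$. This limit is the same whether the Rashomon set has two members or a million. To remove the Rashomon effect, however, an evaluator has to dismiss all competitors at once.

This leads to two questions. The first is "*How much longer does the Rashomon effect last when there are many good models?*" A union bound over $M$ competitors costs a factor $\sqrt{\log M}$ in $\epsilon-\epsilon_0$, and this factor is necessary when their errors are independent. But errors on a shared test set can depend on one another in any way, and an evaluator may exploit that dependence. We show that, for models that are well separated relative to their loss gap, a factor $(\log M)^{1/4}$ is necessary under *every* distribution (Theorem 1). No larger factor has this property (Theorem 3).

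The second question is "*How many models must be left standing?*" Suppose that the separation is comparable to the loss and $M$ is large. In the same range, any procedure that reliably retains a nearly optimal model must, with constant probability, retain polynomially many models that differ substantially from each other (Theorem 2). Hence no other way of reporting the good models avoids the multiplicity.

**Related work.** Confidence sets for the best model are constructed in [5]–[7]. Painsky [7] proves that sets obtained by thresholding empirical losses need radius $\sqrt{\log M/n}$ for independent Bernoulli losses. He leaves open lower bounds that reflect the dependence among the models. Theorem 2 gives such a bound in terms of packings, and it applies to sets of any form.

The closest converses come from PAC verification [8] and distribution testing. Mutreja and Shafer [9] show that verifying a class of VC dimension $d$ to accuracy $\Delta$ takes $\Omega(\sqrt d/\Delta^2)$ samples. Their proof uses one hard distribution, with uniformly random labels on a shattered set. Gollakota *et al.* [10] and Bun *et al.* [11] prove distribution-specific lower bounds for related testing problems, using Rademacher complexity and the birthday paradox. For a class of $M$ functions, those bounds are at most of order $\sqrt{\log M}/\Delta$. In our setting we obtain $\rho\sqrt{\log M}/\Delta^2$ at every distribution, together with the optimal dependence on small error probabilities.

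We use the second-moment method for mixtures [12], [13], which is applied to structured families in [14]. Lemma 1 is in the spirit of Eldan's decompositions [15], which give up entropy to obtain weak correlations. The idea of certifying a model through an identity test is from [8], [9], and we use the tester of [16].

### A. Setup & notation

Let $P$ be the distribution of $Z=(X,Y)$, let $\mathcal H$ be a model class, and let $\ell$ be a loss with values in $[0,1]$. Write $\ell_h(z)=\ell(h(x),y)$. For a distribution $Q$, put $L_Q(h)=\mathbb E_Q[\ell_h]$, and let $L=L_P$. A model $h\in\mathcal H$ is *$\tau$-optimal under $Q$* if $L_Q(h)\le\inf_{g\in\mathcal H}L_Q(g)+\tau$. It is *optimal* if this holds with $\tau=0$.

The test set $S_n$ consists of $n$ i.i.d. samples, and $\hat L(h)$ is the average loss on it. Procedures may be randomized, and the events in our statements are assumed measurable. Logarithms are natural. The symbols $c,c_1,c_2,C$ denote positive universal constants.

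As in [4], $\epsilon_0\ge0$ is a lower bound for $L$ on $\mathcal H$. We fix $\epsilon>\epsilon_0$ and write $\Delta\triangleq\epsilon-\epsilon_0$.

**Definition 1** (Rashomon set and separation)**.** The *true* and *empirical Rashomon sets* are
$$\mathcal R(\epsilon)\triangleq\{h\in\mathcal H:L(h)\le\epsilon\},\qquad \hat{\mathcal R}(\epsilon)\triangleq\{h\in\mathcal H:\hat L(h)\le\epsilon\}.$$
Models $g_1,\dots,g_M$ are *$\rho$-separated* if $\operatorname{Var}_P(\ell_{g_i}-\ell_{g_j})\ge\rho$ for all $i\ne j$.

For binary classifiers under the 0-1 loss, this variance equals $\Pr(g_i(X)\neq g_j(X))-(L(g_i)-L(g_j))^2$. Within a Rashomon set, it is thus the disagreement rate up to an additive $\Delta^2$. Separated models in $\mathcal R(\epsilon)$ always have $\rho\le2\epsilon$.

### B. Overview of Main Results

We formulate the comparison of one model with a whole class as a hypothesis test (Section II) and in terms of confidence sets (Section III). We then state the lower bounds (Section IV), the matching constructions (Section V), and the consequences for the Rashomon parameter (Section VI). The proofs are in the appendices. Our **main contributions** concern Rashomon sets that contain $M$ $\rho$-separated models, with $\Delta\le c\rho$:

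- For every distribution and every bounded loss, certifying the best model with error below $\alpha\le1/8$ takes $\Omega\big(\rho\sqrt{\log M\log(1/\alpha)}/\Delta^2\big)$ samples.
- If $\rho\asymp\epsilon$ and $M$ is large, every confidence set of fixed level contains $M^{\Omega(1)}$ separated models. This holds with constant probability up to $n\asymp\epsilon\sqrt{\log M}/\Delta^2$, and in expectation up to $n\asymp\epsilon\log M/\Delta^2$.
- We construct problems that attain the error exponent up to a constant factor, for $\rho\le\epsilon/2\le1/4$ and $n\Delta^2\le\rho\log M$.

## II. Model certification via hypothesis testing

We give the evaluator more information than in [4]. It sees the entire sample, and it may be designed for the actual distribution $P$ and a best model $h$. Its only obligation is to avoid certifying $h$ under distributions for which $h$ is not optimal.

**Definition 2** (Hypothesis test for certifying a model)**.** Given $h\in\mathcal H$ and $S_n\sim Q^n$, consider
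$$H_0:Q=P\qquad\text{vs}\qquad H_1:h\text{ is not optimal under }Q.$$
A decision function $\psi:S_n\mapsto\{0,1\}$ *certifies* $h$ when it returns 0. Its probability of error is
$$P_{\rm error}(\psi)\triangleq\frac12\Big[P^n(\psi=1)+\sup_{Q\in H_1}Q^n(\psi=0)\Big].$$

**Definition 3** ($\alpha$-testing indistinguishable from the class)**.** For $\alpha\in(0,1/2)$, the model $h$ is *$\alpha$-testing indistinguishable from $\mathcal H$* if $\inf_\psi P_{\rm error}(\psi)\ge\alpha$.

A single competitor gives the following standard two-point bound.

**Proposition 1** (One competitor)**.** *If $g\in\mathcal R(\epsilon)$ and $D\triangleq\operatorname{Var}_P(\ell_g-\ell_h)\ge4\Delta$, then*
$$\inf_\psi P_{\rm error}(\psi)\ge\frac38\exp\Big(-\frac{4n\Delta^2}{D}\Big).$$

When $D\asymp\epsilon_0$, this gives the scale $\Delta\asymp\sqrt{\epsilon_0/n}$ of [4].

## III. Model certification via confidence sets

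An evaluator that cannot certify one model may report a set of candidates.

**Definition 4** ($(\delta,\tau)$-confidence set)**.** A procedure $S_n\mapsto\mathcal C\subseteq\mathcal H$ is a *$(\delta,\tau)$-confidence set* if, for every distribution $Q$,
$$Q^n(\mathcal C\text{ contains a model that is }\tau\text{-optimal under }Q)\ge1-\delta.$$

*Remark 1.* For a finite class, any simultaneously valid confidence intervals yield such a set with $\tau=0$. One keeps each model whose interval does not lie entirely above another interval.

A union bound shows that a wide enough empirical Rashomon set also qualifies. We record this as a benchmark.

**Proposition 2.** *Let $\mathcal H$ be finite, and put*
$$r=\sqrt{\frac{\log(2|\mathcal H|^2/\delta)}{n}},\qquad \hat\epsilon=\Big(\min_{h\in\mathcal H}\sqrt{\hat L(h)}+2r\Big)^2. \tag{1}$$
*Then $\hat{\mathcal R}(\hat\epsilon)$ is a $(\delta,0)$-confidence set. If $\epsilon_0=\min_hL(h)$, then*
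$$\mathbb E_P|\hat{\mathcal R}(\hat\epsilon)|\le\big|\mathcal R\big((\sqrt{\epsilon_0}+4r)^2\big)\big|+\delta.$$

## IV. Rashomon effect inevitability

Both theorems of this section make the following assumption.

**(A)** *The set $\mathcal R(\epsilon)$ contains $M\ge2$ models that are $\rho$-separated, and $\Delta\le\rho/768$.*

Nothing else is assumed about $P$, $\mathcal H$, or the dependence among the losses.

**Testing approach.**

**Theorem 1** (Inevitability by testing)**.** *Under (A), for every $h\in\mathcal H$ and every $n$,*
$$\inf_\psi P_{\rm error}(\psi)\ge\frac14\exp\Big(-\frac{Cn^2\Delta^4}{\rho^2\log M}\Big). \tag{2}$$
*This remains true if $H_1$ is restricted to distributions under which some model beats $h$ by at least $\Delta$. In particular, for $\alpha\le1/8$, the model $h$ is $\alpha$-testing indistinguishable from $\mathcal H$ whenever*
$$\epsilon-\epsilon_0\le c\sqrt{\frac\rho n}\,\Big(\log M\cdot\log\frac1\alpha\Big)^{1/4}. \tag{3}$$
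*For $1/8<\alpha<1/2$, the same holds whenever $\epsilon-\epsilon_0\le c(1-2\alpha)\sqrt{\rho/n}\,(\log M)^{1/4}$.*

Suppose that $\rho\asymp\epsilon$ and $1\ll n\Delta^2/\epsilon\ll\sqrt{\log M}$. Any one competitor with excess loss $\Delta$ can then be dismissed with vanishing error. By Theorem 1, no test reliably dismisses all of them.

**Confidence approach.** The next result counts the models that survive.

**Theorem 2** (Inevitability by confidence)**.** *Assume (A) and $n\Delta^2\le c_2(\rho^2/\epsilon)\log M$. Put $K=M^{c_1\rho/\epsilon}$. Every $(\delta,\Delta)$-confidence set $\mathcal C$ satisfies*
$$P^n\Big(\mathcal C\text{ contains at least }K\text{ models that are }\tfrac{\rho}{384}\text{-separated}\Big)\ge\Big(1-\delta-\frac2K\Big)_+^2\exp\Big(-\frac{Cn^2\Delta^4}{\rho^2\log M}\Big). \tag{4}$$
*Moreover, under $P$, the largest $(\rho/384)$-separated subset of $\mathcal C$ has expected size at least $(1-\delta-2/K)_+^2\sqrt K$.*

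The probability in (4) is computed under the actual distribution $P$, which may have a unique best model. The procedure may be tailored to $P$, and it is only required to retain a $\Delta$-optimal model.

The difficulty in both proofs is that separated models can be strongly correlated. A perturbation of $P$ that favors a uniformly chosen model may then be easy to detect. We instead view the centered losses as points in $L^2(P)$, smooth them with a Gaussian kernel, and weight them by their contributions at a global mode. Global maximality forces this weighting to be sub-Gaussian in every direction. A suitable bandwidth ensures that it also remains spread out.

*Remark 2.* The proofs also work if variance in Definition 1 is replaced by $\mathbb E[\operatorname{Var}(\ell_{g_i}-\ell_{g_j}\mid X)]$. All alternatives then have the same $X$-marginal as $P$. With this notion of separation, the bounds hold even for an evaluator with unlimited unlabeled data.

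## V. Optimality of the bounds

We now show that the exponent in (2) has the right dependence on $n$, $\Delta$, $\rho$, and $M$.

**Theorem 3** (Optimality of the fourth root)**.** *Let $M\ge2$ and $0<\Delta\le\rho\le\epsilon/2\le1/4$. There is a binary classification problem with the 0-1 loss and $|\mathcal H|\le M^7$ in which one model $h$ has loss $\epsilon_0$, all others have loss $\epsilon$, and $M$ of them are $\rho$-separated. It has the following properties.*

1) *If $n\Delta^2\le\rho\log M$, then*
$$\inf_\psi P_{\rm error}(\psi)\le2\exp\Big(-\frac{cn^2\Delta^4}{\rho^2\log M}\Big).$$

2) *If $3\rho^{-1}\log M\le n\le\frac12\rho\Delta^{-2}\log M$, then with probability at least $1-64/\log M$,*
$$\hat L(h)-\min_{g\in\mathcal H}\hat L(g)\ge\sqrt{\frac{\rho\log M}{8n}}.$$

For large $M$ and small $\Delta$, both parts apply when $\sqrt{\log M}\ll n\Delta^2/\rho\le\frac12\log M$. The test then certifies $h$ with high probability, although other models have smaller empirical loss.

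Reporting $\{h\}$ upon certification and $\mathcal H$ otherwise gives a $(\delta,0)$-confidence set once $P_{\rm error}\le\delta/2$. So the exponential factor in (4) is also optimal up to constants. The next result shows that, for general bounded losses, the exponent $\rho/\epsilon$ in $K$ has the right order.

**Proposition 3.** *Let $M\ge2$ and $0<\rho\le\epsilon/2\le1/4$. There is a problem with the absolute loss in which all models have loss $\epsilon$, $M$ of them are $\rho$-separated, and a fixed set of at most $3(\epsilon/\rho)M^{8\rho/\epsilon}$ models contains an optimal model under every distribution.*

*Remark 3.* A condition of the form $\Delta=O(\rho)$ is needed in (A). Suppose that $h$ never errs and that all its competitors err on a common event of probability $\Delta/2$. Seeing this event several times, and no error of $h$, certifies $h$ with $O(1/\Delta)$ samples. Yet the remaining error mass can accommodate any number of $(\Delta/4)$-separated competitors, using the codes of Appendix D.

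## VI. Rashomon parameter selection

Consider problems that satisfy (A) with $\rho\asymp\epsilon$ and $|\mathcal H|\le M^{O(1)}$. Suppose that one model has loss $\epsilon_0$ and all others have loss at least $\epsilon_0+\Delta/2$. Fix $\delta\in(0,1)$ and let $M$ be large.

**Expected size.** By Theorem 2, every $(\delta,0)$-confidence set has expected size $M^{\Omega(1)}$ when $n$ is below a small multiple of $\epsilon\log M/\Delta^2$. On the other hand, $\sqrt{\epsilon_0+\Delta/2}-\sqrt{\epsilon_0}\ge\Delta/(4\sqrt\epsilon)$. Proposition 2 therefore gives expected size at most $1+\delta$ once
$$n>\frac{256\,\epsilon}{\Delta^2}\log\frac{2|\mathcal H|^2}{\delta}.$$
On *every* such problem, the Rashomon parameter (1) thus reaches bounded expected size with the optimal number of samples, up to a constant factor.

**Typical size.** A singleton can sometimes be reported with high probability much earlier. By Theorems 2 and 3, the earliest sample size at which this can happen is of order $\epsilon\sqrt{\log M}/\Delta^2$.

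For small $\Delta$, no empirical Rashomon set achieves this on the problem of Theorem 3, since any such set that contains $h$ also contains the models that outscore it. In particular, the Hoeffding parameter of [4] exceeds the least empirical loss by $\sqrt{2\log(2/\delta)/n}$. If $\rho\log M>16\log(2/\delta)$, then in the range of part 2 that set omits the unique best model with probability at least $1-64/\log M$. This is consistent with [4], whose guarantee concerns only the overlap of intervals.

## VII. Concluding Remarks and Limitations

Pairwise comparisons understate how long the Rashomon effect lasts. Under (A), the presence of $M$ separated models multiplies the two-point scale $\sqrt{\rho/n}$ by at least a constant times $(\log M)^{1/4}$, whatever the data distribution. This is the largest factor that holds in general. The lower bounds cover all bounded losses, an extension proposed in [4], although for the test in Definition 2 rather than the pairwise test used there.

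Our constants are far from optimized, so the results describe orders of growth and should not be used as numerical prescriptions. The bounds hold for every problem satisfying (A) and are attained by some. They do not determine the certification threshold of each individual problem. Finally, when $\rho\ll\epsilon$, we do not know whether the range of $n$ in Theorem 2 can be enlarged, or whether $K$ can be improved for the 0-1 loss.

## References

[1] L. Breiman, "Statistical modeling: The two cultures," *Statistical Science*, vol. 16, no. 3, pp. 199–231, 2001.

[2] A. Fisher, C. Rudin, and F. Dominici, "All models are wrong, but many are useful: Learning a variable's importance by studying an entire class of prediction models simultaneously," *Journal of Machine Learning Research*, vol. 20, 2019.

[3] C. Marx, F. Calmon, and B. Ustun, "Predictive multiplicity in classification," in *ICML*, 2020.

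[4] L. Monteiro Paes, R. Cruz, F. P. Calmon, and M. Diaz, "On the inevitability of the Rashomon effect," in *IEEE International Symposium on Information Theory*, 2023.

[5] P. R. Hansen, A. Lunde, and J. M. Nason, "The model confidence set," *Econometrica*, vol. 79, no. 2, pp. 453–497, 2011.

[6] I. Kim and A. Ramdas, "Locally minimax optimal and dimension-agnostic discrete argmin inference," arXiv:2503.21639, 2025.

[7] A. Painsky, "Inferring the winner among dependent binomials," arXiv:2612.20565, 2026.

[8] S. Goldwasser, G. N. Rothblum, J. Shafer, and A. Yehudayoff, "Interactive proofs for verifying machine learning," in *ITCS*, 2021.

[9] S. Mutreja and J. Shafer, "PAC verification of statistical algorithms," in *COLT*, 2023.

[10] A. Gollakota, A. R. Klivans, and P. K. Kothari, "A moment-matching approach to testable learning and a new characterization of Rademacher complexity," in *STOC*, 2023.

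[11] M. Bun, R. Desai, and R. Ferreira Pinto Jr., "Testing distributions against bounded distinguishers," arXiv:2607.15645, 2026.

[12] Y. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[13] L. Paninski, "A coincidence-based test for uniformity given very sparsely sampled discrete data," *IEEE Transactions on Information Theory*, vol. 54, no. 10, pp. 4750–4755, 2008.

[14] L. Addario-Berry, N. Broutin, L. Devroye, and G. Lugosi, "On combinatorial testing problems," *Annals of Statistics*, vol. 38, no. 5, pp. 3063–3092, 2010.

[15] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probability Theory and Related Fields*, vol. 176, pp. 737–755, 2020.

[16] I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price, "Sample-optimal identity testing with high probability," in *ICALP*, 2018.

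[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, no. 301, pp. 13–30, 1963.

## Appendix A: Construction of the alternatives

Throughout the appendices, write
$$\Lambda\triangleq\log M,\qquad \nu\triangleq n\Delta^2/\rho.$$
For $f\in\mathcal H$, let $t_f=\ell_f-L(f)\in L^2(P)$. Then $|t_f|\le1$, $\|t_f\|^2\le L(f)$, and $\|t_f-t_g\|^2=\operatorname{Var}_P(\ell_f-\ell_g)$. Every $u$ in the span of these functions satisfies
$$\mathbb E_P[u]=0,\qquad \mathbb E_P[u\,\ell_f]=\langle u,t_f\rangle. \tag{5}$$
For Remark 2, use $t_f=\ell_f-\mathbb E[\ell_f\mid X]$ instead. The same bounds and (5) hold, squared distances become expected conditional variances, and $\mathbb E[u\mid X]=0$.

**Lemma 1.** *Let $t_1,\dots,t_M$, with $M\ge4$, be points of a real Hilbert space such that $\|t_i-t_j\|^2\ge\rho$ for $i\ne j$. There are a probability vector $\pi$ and numbers $k,v>0$ with*
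$$v\ge\rho/4,\qquad kv\ge\rho\Lambda/16, \tag{6}$$
*for which the following holds. Put $\lambda=k/v$, $m=\sum_i\pi_it_i$, and $u_i=t_i-m$, and let $I\sim\pi$. Then:*

(a) *$\mathbb E\,e^{\langle w,u_I\rangle}\le e^{\|w\|^2/(4\lambda)}$ for every vector $w$;*

(b) *$\Pr(\|u_I\|^2\le v/6)\le e^{-k/2}$ and $\mathbb E\|u_I\|^2\ge v/3$;*

(c) *$\mathbb E\,e^{s\|u_I\|^2}\le e^{2sv/3}$ for $0\le s\le3\lambda/4$.*

*Proof.* For $\lambda>0$, define
$$\Phi_\lambda(a)=\sum_{i=1}^Me^{-\lambda\|t_i-a\|^2},\qquad F(\lambda)=\log\max_a\Phi_\lambda(a).$$
The maximum is attained, because projecting $a$ onto the compact convex hull of the points increases none of the distances. The function $F$ is nonincreasing. With $R=\max_{i,j}\|t_i-t_j\|^2$, we have
$$\Lambda-\lambda R\le F(\lambda)\le\Lambda. \tag{7}$$

Let $\lambda_j=4^{1-j}\Lambda/\rho$ for $j\ge0$. At most one point is at distance less than $\sqrt\rho/2$ from any given $a$. Hence $\Phi_{\lambda_0}(a)\le1+Me^{-\Lambda}=2$, and $F(\lambda_0)\le\log2\le\Lambda/2$.

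For $j\ge1$, put $k_j=F(\lambda_j)-F(\lambda_{j-1})\ge0$. By (7), $\sum_{j\ge1}k_j\ge\Lambda/2$ and $2^jk_j\le2^j\lambda_{j-1}R\to0$. Choose $j\ge1$ maximizing $2^jk_j$. Since $\sum_{i\ge1}2^{-i}=1$,
$$k_j\ge2^{-j}\Lambda/2,\qquad k_{j+1}\le k_j/2.$$
Set $k=k_j$, $\lambda=\lambda_j$, and $v=k/\lambda$. Then $v\ge2^j\rho/8$, and (6) follows.

Let $m$ maximize $\Phi_\lambda$, and set $\pi_i=e^{-\lambda\|t_i-m\|^2}/\Phi_\lambda(m)$. The gradient of $\Phi_\lambda$ vanishes at $m$, so $m=\sum_i\pi_it_i$.

For every vector $b$, maximality gives
$$1\ge\frac{\Phi_\lambda(m+b)}{\Phi_\lambda(m)}=\mathbb E\,e^{2\lambda\langle b,u_I\rangle-\lambda\|b\|^2}.$$
Taking $b=w/(2\lambda)$ proves (a). Next,
$$\mathbb E\,e^{-3\lambda\|u_I\|^2}=\frac{\Phi_{4\lambda}(m)}{\Phi_\lambda(m)}\le e^{F(\lambda_{j-1})-F(\lambda_j)}=e^{-k}.$$
Markov's inequality gives the first claim in (b), and Jensen's inequality gives the second. Finally,
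$$\mathbb E\,e^{(3\lambda/4)\|u_I\|^2}=\frac{\Phi_{\lambda/4}(m)}{\Phi_\lambda(m)}\le e^{k_{j+1}}\le e^{k/2}.$$
Jensen's inequality for the power $4s/(3\lambda)\le1$ gives (c). □

Now assume (A) with $M\ge4$, and let $g_1,\dots,g_M$ be the separated models. Apply Lemma 1 to $t_i=t_{g_i}$, and define
$$\eta=\frac{48\Delta}{v},\qquad \frac{dQ_i}{dP}=1-\eta u_i,\qquad \bar Q=\sum_i\pi_iQ_i^n.$$
We have $|u_i|\le2$ and $\eta\le192\Delta/\rho\le1/4$. By (5), each $Q_i$ is a probability distribution with density in $[1/2,3/2]$, and
$$L_{Q_i}(f)=L(f)-\eta\langle u_i,t_f\rangle. \tag{8}$$

**Lemma 2.** *If $\nu\le10^{-5}\Lambda$, then*
$$\mathbb E_{P^n}\Big[\Big(\frac{d\bar Q}{dP^n}\Big)^2\Big]\le e^{10^8\nu^2/\Lambda},\qquad \sum_i\pi_i\,\mathbb E_{P^n}\Big[\Big(\frac{dQ_i^n}{dP^n}\Big)^2\Big]\le e^{10^4\nu}.$$

*Proof.* Put $\zeta=n\eta^2v=2304\rho\nu/v$. By (6),
$$\zeta\le10^4\nu,\qquad \frac{n\eta^2}{\lambda}=\frac\zeta k\le\frac{4\cdot10^4\nu}{\Lambda}\le\frac34.$$
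Let $I,J$ be independent with law $\pi$. The first quantity in the statement equals $\mathbb E(1+\eta^2\langle u_I,u_J\rangle)^n$, where the base is nonnegative. By Lemma 1(a) and then Lemma 1(c), it is at most
$$\mathbb E\,e^{n\eta^2\langle u_I,u_J\rangle}\le\mathbb E\,e^{n^2\eta^4\|u_J\|^2/(4\lambda)}\le e^{\zeta^2/(6k)}\le e^{10^8\nu^2/\Lambda}.$$
Part (c) applies because $n^2\eta^4/(4\lambda)\le9\lambda/64$.

The second quantity equals $\mathbb E(1+\eta^2\|u_I\|^2)^n$. By (c) with $s=n\eta^2$, it is at most $e^{2\zeta/3}$. □

For $f\in\mathcal H$, let $B_f$ be the set of indices $i$ such that $\|u_i\|^2>v/6$ and some $f'\in\mathcal H$ with $\|t_{f'}-t_f\|^2\le\rho/384$ is $\Delta$-optimal under $Q_i$.

**Lemma 3.** *If $B_f\neq\emptyset$, then $0<\|t_f-m\|^2\le16\epsilon$ and*
$$\pi(B_f)\le\exp\Big(-\frac{\rho\Lambda}{2304\,\|t_f-m\|^2}\Big).$$

*Proof.* Let $i\in B_f$, with corresponding model $f'$. Since $L(f')\ge\epsilon_0$ and $L(g_i)\le\epsilon$, equation (8) gives
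$$\Delta\ge L_{Q_i}(f')-L_{Q_i}(g_i)\ge-\Delta+\eta\big(\|u_i\|^2-\langle u_i,t_{f'}-m\rangle\big).$$
Thus $\langle u_i,t_{f'}-m\rangle\ge\|u_i\|^2-v/24\ge\frac34\|u_i\|^2$. Also, $\|t_{f'}-t_f\|^2\le v/96\le\|u_i\|^2/16$. With $w=t_f-m$, the Cauchy–Schwarz inequality yields
$$\langle u_i,w\rangle\ge\|u_i\|^2/2\ge v/12.$$
In particular, $w\ne0$. Lemma 1(a) and the Chernoff bound give
$$\pi(B_f)\le\Pr(\langle u_I,w\rangle\ge v/12)\le\exp\Big(-\frac{\lambda v^2}{144\|w\|^2}\Big).$$
The stated probability bound follows from $\lambda v^2=kv\ge\rho\Lambda/16$.

It remains to bound $\|w\|$. The density of $Q_i$ lies in $[1/2,3/2]$, and $\Delta\le\epsilon/384$. Hence
$$L(f')\le2L_{Q_i}(f')\le2\big(L_{Q_i}(g_i)+\Delta\big)\le3\epsilon+2\Delta\le4\epsilon.$$
So $\|t_{f'}\|\le2\sqrt\epsilon$. Since $\|m\|\le\sqrt\epsilon$ and $\|t_f-t_{f'}\|\le\sqrt\epsilon$, we obtain $\|w\|\le4\sqrt\epsilon$. □

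## Appendix B: Inevitability by testing

**Lemma 4.** *Let $\bar Q$ be a finite mixture of product distributions $Q^n$, with $\mathbb E_{P^n}[(d\bar Q/dP^n)^2]\le B$. Then $P^n(A)\ge\bar Q(A)^2/B$ for every event $A$. If the mixture puts weight at least $p$ on $H_1$, then every test has $P_{\rm error}\ge3p^2/(8B)$.*

*Proof.* The first claim is the Cauchy–Schwarz inequality. Appending independent randomness to the sample leaves the density unchanged, so the claim covers randomized procedures.

For the second claim, let $b=\sup_{Q\in H_1}Q^n(\psi=0)$. Then $\bar Q(\psi=1)\ge p(1-b)$. Since $p^2/B\le1$,
$$2P_{\rm error}\ge b+\frac{p^2}{B}(1-b)^2\ge\frac{p^2}{B}\big(b+(1-b)^2\big)\ge\frac{3p^2}{4B}.\qquad□$$

### A. Proof of Proposition 1

Define $dQ/dP=1-(2\Delta/D)(t_g-t_h)$. This is nonnegative because $D\ge4\Delta$. By (5),
$$L_Q(h)-L_Q(g)=L(h)-L(g)+2\Delta\ge\Delta.$$
Apply Lemma 4 with $p=1$ and $B=(1+4\Delta^2/D)^n$. The bound therefore also holds for the restricted alternative in Theorem 1. □

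### B. Proof of Theorem 1

Let $D=\max_i\|t_{g_i}-t_h\|^2$. By separation and the triangle inequality, $D\ge\rho/4\ge4\Delta$. Proposition 1 gives
$$P_{\rm error}\ge\tfrac38e^{-4\rho\nu/D}. \tag{9}$$
We distinguish three cases.

*Case 1: $\nu>10^{-5}\Lambda$.* Then $4\rho\nu/D\le16\nu\le C\nu^2/\Lambda$, and (9) implies (2).

*Case 2: $D\ge10^{-5}\rho\Lambda$.* Using $z\le\frac14+z^2$ and $\Lambda\ge\log2$, we get
$$4\rho\nu/D\le4\cdot10^5\nu/\Lambda\le\tfrac14+C\nu^2/\Lambda.$$
Since $\frac38e^{-1/4}>\frac14$, inequality (9) again implies (2).

*Case 3: $\nu\le10^{-5}\Lambda$ and $D<10^{-5}\rho\Lambda$.* Here $D\ge\rho/4$ forces $M\ge4$, so the construction of Appendix A applies. Convexity gives $\|t_h-m\|^2\le D$. The mean minimizes the expected squared distance, so Lemma 1(b) gives
$$v/3\le\mathbb E\|t_I-m\|^2\le\mathbb E\|t_I-t_h\|^2\le D.$$
By (6), $k\ge\rho\Lambda/(48D)>2000$.

If $h$ is $\Delta$-optimal under $Q_i$, then either $\|u_i\|^2\le v/6$ or $i\in B_h$. By Lemmas 1(b) and 3, these indices have total weight at most $e^{-1000}+e^{-43}<0.1$. Under every other $Q_i$, some model beats $h$ by more than $\Delta$. Lemmas 2 and 4 now give
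$$P_{\rm error}\ge\tfrac38(0.9)^2e^{-10^8\nu^2/\Lambda},$$
which proves (2).

For $\alpha\le1/8$, we have $\log(1/(4\alpha))\ge\frac13\log(1/\alpha)$. Hence (3) makes the right side of (2) at least $\alpha$.

For $1/8<\alpha<1/2$, suppose that a test has error less than $\alpha$, and put $a=P^n(\psi=1)$. Then $Q^n(\psi=1)>a+1-2\alpha$ for every $Q\in H_1$. Run the test on $\lceil5/(1-2\alpha)^2\rceil$ independent batches, and compare the fraction of ones with $a+(1-2\alpha)/2$. By Hoeffding's inequality, the resulting test has error at most $e^{-5/2}<1/8$. For a small enough constant in the stated condition, this contradicts the case $\alpha=1/8$. □

## Appendix C: Inevitability by confidence

### A. Proof of Proposition 2

Hoeffding's bound [17, Thm. 1] states that the mean of $n$ i.i.d. $[0,1]$-valued variables with expectation $q$ is at least $p>q$ with probability at most $e^{-n\,\mathrm{kl}(p\|q)}$. The same bound holds for the lower tail. Here $\mathrm{kl}$ is the binary relative entropy, which satisfies $\mathrm{kl}(p\|q)\ge(\sqrt p-\sqrt q)^2$.

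By a union bound, under any $Q$ and outside an event of probability at most $2|\mathcal H|e^{-nr^2}=\delta/|\mathcal H|$,
$$\Big|\sqrt{\hat L(f)}-\sqrt{L_Q(f)}\Big|\le r\quad\text{for all }f\in\mathcal H.$$
When this holds, $\hat{\mathcal R}(\hat\epsilon)$ contains every optimal model, and each of its members $f$ satisfies $\sqrt{L_Q(f)}\le\min_g\sqrt{L_Q(g)}+4r$. The exceptional event adds at most $\delta$ to the expected size. □

### B. Proof of Theorem 2

Take $c_1=5\cdot10^{-6}$ and $c_2=10^{-9}$. If $M<4$, then $K<2$ and there is nothing to prove. Otherwise, use the construction of Appendix A.

Since $\rho\le2\epsilon$, the assumption $\nu\le c_2\rho\Lambda/\epsilon$ implies $\nu\le10^{-5}\Lambda$, so Lemma 2 applies. Also, $v/3\le\mathbb E\|u_I\|^2\le\mathbb E\|t_I\|^2\le\epsilon$, so (6) gives $k\ge\rho\Lambda/(48\epsilon)$. Together with Lemma 3, these facts give
$$e^{-k/2}\le K^{-1},\qquad e^{10^4\nu}\le K^2,\qquad \pi(B_f)\le e^{-\rho\Lambda/(36864\epsilon)}\le K^{-5}\quad\text{for all }f\in\mathcal H. \tag{10}$$

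Let $A$ be the event in (4). Let $E$ be the set of pairs $(i,S_n)$ for which all of the following hold:

- $A$ fails;
- $\|u_i\|^2>v/6$;
- $\mathcal C$ contains a model that is $\Delta$-optimal under $Q_i$.

Any internal randomness of $\mathcal C$ is treated as part of $S_n$.

Fix a sample for which $A$ fails. A maximal $(\rho/384)$-separated subset $\mathcal N$ of $\mathcal C$ has fewer than $K$ elements. By maximality, every $f'\in\mathcal C$ satisfies $\|t_{f'}-t_f\|^2<\rho/384$ for some $f\in\mathcal N$. Hence every $i$ with $(i,S_n)\in E$ belongs to $\bigcup_{f\in\mathcal N}B_f$. By (10),
$$(\pi\otimes P^n)(E)\le K^{-4}.$$

Now draw $I\sim\pi$ and then $S_n\sim Q_I^n$. By the second bound of Lemma 2 and (10), the density of this joint law with respect to $\pi\otimes P^n$ has second moment at most $K^2$. By the Cauchy–Schwarz inequality, $E$ has probability at most $\sqrt{K^2K^{-4}}=1/K$ under the joint law.

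Under the same law, $\mathcal C$ contains a $\Delta$-optimal model with probability at least $1-\delta$, and $\|u_I\|^2\le v/6$ with probability at most $1/K$. Therefore
$$\bar Q(A)\ge1-\delta-2/K.$$
Lemma 4 and the first bound of Lemma 2 give (4) with $C=10^8$.

Finally,
$$10^8\nu^2/\Lambda\le10^{-10}(\rho/\epsilon)^2\Lambda\le\tfrac12\log K.$$
The expected size in the statement is at least $K\,P^n(A)$, and hence at least $(1-\delta-2/K)_+^2\sqrt K$. □

## Appendix D: Matching constructions

### A. Proof of Theorem 3

We use the following result of [16]. There is a universal constant $C_0$ such that, for every known distribution $P'$ on $N$ points, every $\tau\in(0,1)$, and every $\beta\in(0,1/3]$, a sample of size at least
$$C_0\,\frac{\sqrt{N\log(1/\beta)}+\log(1/\beta)}{\tau^2} \tag{11}$$
suffices to distinguish $Q'=P'$ from $\mathrm{TV}(Q',P')\ge\tau$ with both error probabilities at most $\beta$.

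*The problem.* Let $d=\lceil8\Lambda\rceil\le10\Lambda$ and $T=\{1,\dots,d\}\times\{1,2\}$. The feature space is $T\cup\{*\}$, and the labels are $\pm1$. Give each point of $T$ probability $2\rho/d$, so that $T$ has probability $4\rho$. On $T$, let $\mathbb E[Y\mid X]=\Delta/(2\rho)$. Give $(*,-1)$ probability $\epsilon-2\rho$, and give $(*,+1)$ probability $1-\epsilon-2\rho$.

Let $h\equiv+1$. For $\sigma\in\{1,2\}^d$, let $g_\sigma$ predict $-1$ at the points $(j,\sigma_j)$ and $+1$ elsewhere. These $2^d+1\le M^7$ models form $\mathcal H$. Their losses are
$$L(h)=(2\rho-\Delta)+(\epsilon-2\rho)=\epsilon_0,\qquad L(g_\sigma)=L(h)+2\rho\cdot\frac{\Delta}{2\rho}=\epsilon.$$

A Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of all words. Greedy selection therefore gives $M$ words at pairwise distance at least $d/4$. The corresponding models have equal losses and disagree with probability at least $2\cdot(d/4)\cdot(2\rho/d)=\rho$. Hence they are $\rho$-separated.

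*Part 1.* Let $P'$ be $P$ conditioned on $X\in T$, which is a distribution on $4d$ points. If fewer than $n'=\lceil2\rho n\rceil$ samples fall in $T$, return 1. Otherwise, apply the identity test with $\tau=\Delta/(8\rho)$ to the first $n'$ of them, and certify $h$ if it accepts $P'$. Given which samples fall in $T$, those samples are i.i.d. from the conditional distribution.

Let $Q\in H_1$. All models agree outside $T$. So $Q(X\in T)>0$, and the conditional distribution $Q'$ satisfies $\mathbb E_{Q'}[\ell_{g_\sigma}-\ell_h]<0$ for some $\sigma$. Under $P'$, this expectation equals $\Delta/(4\rho)$. Since $|\ell_{g_\sigma}-\ell_h|\le1$, we get $\mathrm{TV}(P',Q')\ge\tau$.

Put $\beta=e^{-c\nu^2/\Lambda}$. If $\beta>1/3$, a constant test already meets the claimed bound. Otherwise, using $\nu\le\Lambda$ and $4d\le40\Lambda$, for a small enough universal $c\le1/2$ we have
$$C_0\Big(\sqrt{4d\log(1/\beta)}+\log(1/\beta)\Big)\le C_0\big(\sqrt{40c}+c\big)\nu\le\frac{\nu}{32}\le n'\tau^2.$$
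So (11) is satisfied. Under $P$, the Chernoff bound shows that too few samples fall in $T$ with probability at most $e^{-\rho n/2}\le e^{-\nu/2}\le\beta$. Thus $P_{\rm error}\le2\beta$.

*Part 2.* Let $G=\hat L(h)-\min_\sigma\hat L(g_\sigma)$. Define
$$W_{j,b}=\sum_{i=1}^nY_i\,\mathbb 1\{X_i=(j,b)\},\qquad V_j=W_{j,1}-W_{j,2}.$$
Then
$$nG=-\sum_{j=1}^d\min\{W_{j,1},W_{j,2}\}=\frac12\sum_{j=1}^d|V_j|-\frac12\sum_{j=1}^d(W_{j,1}+W_{j,2}).$$
The subtracted term has expectation $n\Delta$.

Each $V_j$ is a sum of $n$ independent symmetric $\{0,\pm1\}$-valued variables, and $\mathbb EV_j^2=a\triangleq4\rho n/d\ge1$. Hence $\mathbb EV_j^4\le a+3a^2\le4a^2$. Hölder's inequality gives
$$\mathbb E|V_j|\ge\frac{(\mathbb EV_j^2)^{3/2}}{(\mathbb EV_j^4)^{1/2}}\ge\frac{\sqrt a}{2}.$$
Since $\Delta^2\le\rho\Lambda/(2n)\le\rho d/(16n)$,
$$\mathbb EG\ge\tfrac12\sqrt{\rho d/n}-\Delta\ge\tfrac14\sqrt{\rho d/n}.$$

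Replacing a sample $(X_i,Y_i)$ by an independent copy $(X_i',Y_i')$ changes $G$ by at most $(\mathbb 1\{X_i\in T\}+\mathbb 1\{X_i'\in T\})/n$. The Efron–Stein inequality therefore gives $\operatorname{Var}G\le8\rho/n$. By Chebyshev's inequality,
$$\Pr\Big(G<\tfrac18\sqrt{\rho d/n}\Big)\le\frac{512}{d}\le\frac{64}{\Lambda}.$$
The claim follows from $d\ge8\Lambda$. □

### B. Proof of Proposition 3

Put $s=\lfloor\epsilon/(2\rho)\rfloor\ge\epsilon/(4\rho)$ and $q=\lceil4M^{2/s}\rceil$. The features are $s\times q$ binary arrays, the labels lie in $\{0,1\}$, and $\ell(\hat y,y)=|\hat y-y|$ for $\hat y\in[0,1]$. Under $P$, the entries $X_{j,b}$ are independent Bernoulli variables with mean $\epsilon$, and $Y=0$.

The class consists of the $sq$ coordinate predictors $x\mapsto x_{j,b}$ and the averages
$$g_\sigma(x)=\frac1s\sum_{j=1}^sx_{j,\sigma_j},\qquad\sigma\in\{1,\dots,q\}^s.$$
All of them have loss $\epsilon$. For each label, the loss is affine in the prediction. Hence some coordinate predictor is optimal under every distribution. The number of coordinate predictors is $sq\le3(\epsilon/\rho)M^{8\rho/\epsilon}$.

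A Hamming ball of radius $s/2$ contains at most $2^sq^{s/2}$ words. Greedy selection thus gives at least $(q/4)^{s/2}\ge M$ words at pairwise distance at least $s/2$. For any two of them,
$$\operatorname{Var}_P(\ell_{g_\sigma}-\ell_{g_{\sigma'}})\ge\frac{\epsilon(1-\epsilon)}{s}\ge\rho.\qquad□$$
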